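# On the asymptotic expansion and extrapolation of SDDP under smooth additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine the asymptotic behavior of the iterates of the Stochastic Dual Dynamic Programming (SDDP) algorithm. We consider convex stochastic control problems in dimension $d\ge2$, with bounded noises, complete recourse and costs strictly convex in the control. After each decision the state receives an additive disturbance with a smooth density. Expectations are computed exactly, and the simulation pass uses a smooth disturbance of slightly larger support. Without assuming differentiable costs, we prove that the error of the lower bound after $k$ iterations, multiplied by $k^{2/d}$, converges almost surely to an explicit constant. The loss of the policy is $O(k^{-4/d})$ when the costs are strongly convex in the control. If the costs are smooth with positive definite Hessians and the constraints are inactive along the optimal policy, we prove that the lower bounds, the policies and the state densities have deterministic expansions in powers of $k^{-2/d}$, with a remainder at most $k^{-1/2-2/d+o(1)}$. In that case a linear combination of $\lceil d/4\rceil+1$ iterates of one run, with weights depending only on $d$, estimates the optimal value to that accuracy and gives a policy with loss at most $k^{-1-4/d+o(1)}$. These exponents do not tend to zero as $d$ grows. The constants depend on the problem, including its dimension and horizon.

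**Keywords** Dynamic programming, cutting planes, asymptotic expansion, Richardson extrapolation, random polytopes

**Mathematics Subject Classification (2020)** 90C15 · 90C39 · 60D05

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [12] tries to avoid the curse of dimensionality by approximating the Bellman functions only at simulated states. For finitely supported noise its convergence is proved in [13,6]. Barty [2] allowed continuous noise and a simulation distribution different from the true one. He studied the convergence of the policies and of the distribution of the state, with the idea that the strength of the method is to learn this distribution. The quantitative results obtained since then still show the curse in the exponent. The iteration bounds of Lan [8], Zhang and Sun [18] and Forcier and Leclère [5] grow like $\varepsilon^{-d}$ for accuracy $\varepsilon$, and [18] contains convex examples needing order $\varepsilon^{1-d/2}$ iterations. Leclère [10] bounds the expected number of iterations with error above $T\varepsilon$ by $O(T\varepsilon^{-d-1})$, where $T$ is the horizon. Barros and Guigues [1] remove the dimension for a variant of SDDP with strongly convex costs, but their bound grows with the number of scenarios, which must be finite.

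We show that, for a class of problems with continuous noise, the slow part of the error of SDDP is deterministic and can be removed without modifying the iterations. We work with the model of [2] with complete recourse, add a smooth disturbance to its dynamics, and simulate with a slightly wider disturbance. Theorem 1 gives the exact first term, of order $k^{-2/d}$, of the error of the lower bound. It allows active constraints and nondifferentiable costs. Theorem 2, our main result, needs smooth costs with positive definite Hessians and inactive constraints. It gives all the following terms down to order $k^{-1/2-2/d}$. Richardson extrapolation then yields an $\varepsilon$-optimal policy after $o(1/\varepsilon)$ iterations in every fixed dimension. On the same problems, an $\varepsilon$-accurate lower bound needs order $\varepsilon^{-d/2}$ cuts, however they are chosen.

The closest results belong to convex geometry. Böröczky and Reitzner [3] expanded the mean error made by independent random tangent planes of a fixed smooth body. Schütt [16] obtained a first order law for inscribed random polytopes without smoothness. In SDDP the cuts are tangent to random functions that change at every iteration, and the law of the trial states depends on the earlier cuts. Errors travel backward through the cuts and forward through the policy, and this loop is the difficulty we have to solve. Extrapolation in the number of points is used for quantization in [11], and a policy loss quadratic in the Bellman error appears in reinforcement learning in [4].

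The paper has five sections. The second one collects facts on convex functions and states the control problem. The third one describes the algorithm. The results and their proofs are in the fourth, and the fifth discusses their scope.

## 2 General framework

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $\mathbb B(x,r)$ for a closed ball and $\|\cdot\|_K$ for the supremum norm on $K$. The positive constants $c,C$ may change from line to line. In almost sure statements, the constant in $O(\cdot)$ may be random. Throughout, $d\ge2$.

**Proposition 1** ([15, Theorem 13.51], [14, Theorem 24.5]) *Let $V:\mathbb R^d\to\mathbb R$ be convex.*

1. *(Alexandrov) For almost every $x$ there is a positive semidefinite matrix $H(x)$ such that $V(x+z)=V(x)+\langle\nabla V(x),z\rangle+\frac12\langle H(x)z,z\rangle+o(|z|^2)$.*
2. *If $V$ is differentiable and finite convex functions $V^k$ converge pointwise to $V$, then their subgradients converge to $\nabla V$ uniformly on compact sets.*

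For a finite convex function $V$ we set
$$\Delta(x,z):=V(x)-2V(x+z)+V(x+2z),\qquad Z(x,s):=\{z\mid |z|^2\le s,\ \Delta(x,z)\le s\}.$$
We denote by $R_n$ the set of points $x$ where $V$ is differentiable and
$$|z|^2/n\le V(x+z)-V(x)-\langle\nabla V(x),z\rangle\le n|z|^2\quad\text{for }|z|\le1/n .$$
The sets $R_n$ increase, and their union contains every point where $H$ exists and $\det H>0$.

**Proposition 2** *Let $\ell\le V$ be affine.*

1. *For all $x,z$ we have $(V-\ell)(x)\le2(V-\ell)(x+z)+\Delta(x,z)$.*
2. *Let $\varepsilon>0$ satisfy $r:=2n(n+1)\sqrt\varepsilon\le1/n$. If $x\in R_n$ and $(V-\ell)(x)\le\varepsilon$, then $\{V-\ell\le\varepsilon\}\subset\mathbb B(x,r)$.*

*Proof* The function $F=V-\ell$ is nonnegative and has the same second differences as $V$, which gives the first item. For the second, use $0\le F(x+z)\le\varepsilon+\langle\nabla F(x),z\rangle+n|z|^2$ with $|z|=\sqrt\varepsilon$ to get $|\nabla F(x)|\le(n+1)\sqrt\varepsilon$. For $|z|=r$ it follows that $F(x+z)\ge r^2/n-(n+1)r\sqrt\varepsilon>\varepsilon$. The convex set $\{F\le\varepsilon\}$ contains $x$ and does not meet this sphere. ∎

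The next estimate will replace smoothness. The use of the logarithmic Laplace transform in its proof is borrowed from Klartag [7].

**Proposition 3** *For every compact set $K$ there is $C$ such that $\int_K|Z(x,s)|^{-2}dx\le Cs^{-d}$ for $0<s\le1$.*

*Proof* Let $U$ be a Lipschitz convex function on $\mathbb R^d$ equal to $V+|\cdot|^2$ on $K+\mathbb B(0,2)$, and let $U^c$ be its conjugate. Fix $x\in K$ and $\rho_0\in\partial U(x)$. Define
$$\gamma(\rho):=U(x)+U^c(\rho)-\langle\rho,x\rangle\ge0,\qquad O(x):=\{\gamma\le s\},$$
$$\Sigma:=\{z\mid U(x+z)-U(x)-\langle\rho_0,z\rangle\le s\}.$$
Strong convexity near $K$ gives $\Sigma\subset\mathbb B(0,\sqrt s)$. If $2z\in\Sigma$, then $\Delta(x,z)\le U(x)-2U(x+z)+U(x+2z)\le s$. Hence $\frac12\Sigma\subset Z(x,s)$.

Suppose that $\langle\rho-\rho_0,z\rangle\le s$ on $O(x)$. If $\gamma(\rho)=\lambda s$ with $\lambda>1$, then $\rho_0+(\rho-\rho_0)/\lambda\in O(x)$, so $\langle\rho-\rho_0,z\rangle\le\gamma(\rho)$. Therefore
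$$U(x+z)-U(x)-\langle\rho_0,z\rangle=\sup_\rho\{\langle\rho-\rho_0,z\rangle-\gamma(\rho)\}\le s .$$
Thus $\Sigma$ contains $s$ times the polar of $O(x)-\rho_0$. As $\Sigma$ is bounded, the compact convex set $O(x)$ has an interior point. By John's theorem it lies in an ellipsoid of volume at most $d^d|O(x)|$. Taking polars gives
$$|Z(x,s)|\ge c\,s^d/|O(x)|. \tag{1}$$

Now let $U_s(x):=s\log\int\exp\big((\langle\rho,x\rangle-U^c(\rho))/s\big)d\rho$. The probability density proportional to $e^{-\gamma/s}$ has mean $\nabla U_s(x)$ and covariance $s\nabla^2U_s(x)$, and it is bounded by $e/|O(x)|$. A density bounded by $A$ has covariance determinant at least $c/A^2$, as one sees by normalizing the covariance and applying Chebyshev's inequality. So $|O(x)|^2\le Cs^d\det\nabla^2U_s(x)$. The map $\nabla U_s$ is injective and bounded by the Lipschitz constant of $U$, hence $\int\det\nabla^2U_s\le C$. We get $\int_K|O(x)|^2dx\le Cs^d$, and (1) concludes. ∎

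### 2.1 Optimization model

Let $T\ge2$, and let $\xi_t,\zeta_t$, $t=0,\dots,T-1$, be independent random vectors. The noise $\xi_t$ is observed before decision $t$, and has an arbitrary distribution with compact support $\Xi_t$. The disturbance $\zeta_t\in\mathbb R^d$ acts after the decision, as is usual in stochastic control [9, Section 3]. A policy $\pi$ is feasible if it is measurable and $\pi_t(x,\xi)\in M_t(x,\xi)\subset\mathbb R^p$. Its cost is
$$J(\pi):=\mathbb E\Big[\sum_{t=0}^{T-1}c_t(X_t,U_t,\xi_t)+\Phi(X_T)\Big],$$
where
$$X_0=x_0,\qquad U_t=\pi_t(X_t,\xi_t),\qquad X_{t+1}=f_t(X_t,U_t,\xi_t)+\zeta_t . \tag{2}$$

**Assumption 1** *The function $\Phi:\mathbb R^d\to\mathbb R$ is convex, and for each $t$:*

1. *$f_t$ and $c_t$ are continuous on $\mathbb R^d\times\mathbb R^p\times\Xi_t$, $f_t$ is affine in $(x,u)$, and $c_t$ is convex in $(x,u)$ and strictly convex in $u$;*
2. *$M_t$ has nonempty compact values, is Hausdorff continuous on $\mathbb R^d\times\Xi_t$, and each $M_t(\cdot,\xi)$ has a convex graph;*
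3. *$\zeta_t$ has a $C^\infty$ density $\psi_t$ with compact support.*

We define $P_tV(y):=\int V(x)\psi_t(x-y)dx$ and the Bellman operator
$$\Gamma_t(V)(x):=\mathbb E\Big[\min_{u\in M_t(x,\xi_t)}c_t(x,u,\xi_t)+P_tV(f_t(x,u,\xi_t))\Big]. \tag{3}$$
This is the operator of [2] composed with $P_t$. It is monotone and preserves finite convex functions. For such a function $V$ the minimizer in (3) is unique, and it is continuous in $(x,\xi)$ by Berge's theorem. By compactness and uniqueness, if $V^k\to V$ locally uniformly, then $\Gamma_t(V^k)$ and the minimizers converge locally uniformly too.

Let $V_T^*=\Phi$ and $V_t^*=\Gamma_t(V_{t+1}^*)$. The corresponding minimizers form the optimal policy $\pi^*$, with states $X_t^*$ and value $v^*=V_0^*(x_0)$. With $Q_t:=c_t+(P_tV_{t+1}^*)\circ f_t$, a telescoping sum gives the loss of a feasible policy:
$$J(\pi)-v^*=\sum_{t=0}^{T-1}\mathbb E\big[Q_t(X_t,\pi_t(X_t,\xi_t),\xi_t)-Q_t(X_t,\pi_t^*(X_t,\xi_t),\xi_t)\big]. \tag{4}$$

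## 3 The SDDP algorithm

As in [2], the simulation need not use the true distribution. We replace $\zeta_t$ by a random vector $W_t$ in the simulation pass only.

**Assumption 2** *$W_t$ has a $C^\infty$ density $g_t$ with compact support, and $g_t>0$ on $\operatorname{supp}\psi_t$.*

**Remark 1** *If $\{\psi_t>0\}$ is convex and contains $0$, then the law of $(1+\varepsilon)\zeta_t$ is admissible for every $\varepsilon>0$. The law of $\zeta_t$ itself is not.*

Assumptions 1 and 2 are in force in the rest of the paper.

**Algorithm 1** *Let $V_T^k:=\Phi$ for all $k$, and let $\pi_t^k$ denote the minimizer in (3) for $V=V_{t+1}^k$.*

*Initialization: for $t=T-1,\dots,1$, choose an affine function $V_t^0\le\Gamma_t(V_{t+1}^0)$. Then repeat the following steps for $k=1,2,\dots$*

*Drawing: draw all the $\xi_t^k$ and $W_t^k$ independently of each other and of the past;*

*Simulation pass: compute $X_1^k,\dots,X_{T-1}^k$ from (2), with the policy $\pi^{k-1}$ and the noises $\xi_t^k,W_t^k$;*

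*Optimization pass: for $t=T-1,\dots,1$, choose measurably an affine minorant $\ell_t^k$ of $G_t^k:=\Gamma_t(V_{t+1}^{k-1})$ that is exact at $X_t^k$, and set $V_t^k:=\max(V_t^{k-1},\ell_t^k)$.*

This is the order of updates of [2]. All our proofs also cover the usual backward pass, $G_t^k:=\Gamma_t(V_{t+1}^k)$. In both cases monotonicity gives by induction
$$V_t^{k-1}\le V_t^k\le G_t^k\le G_t^{k+1}\le V_t^* . \tag{5}$$
The lower bound is $v^k:=\Gamma_0(V_1^k)(x_0)$. We let $\mathcal F^k$ be the $\sigma$-field of the first $k$ iterations, and $q_t^k$ the conditional density of $X_t^k$ given $\mathcal F^{k-1}$. We also set
$$h_k:=k^{-2/d},\qquad e_t^k:=V_t^*-V_t^k,\qquad b_t^k:=P_te_{t+1}^k,\qquad y_t^k(x,\xi):=f_t(x,\pi_t^k(x,\xi),\xi),$$
and define $y_t^*$ in the same way from $\pi_t^*$. Since $\pi_t^*$ minimizes $Q_t$ and $\pi_t^k$ minimizes $Q_t-b_t^k\circ f_t$, we have
$$0\le Q_t(x,\pi_t^k,\xi)-Q_t(x,\pi_t^*,\xi)\le b_t^k(y_t^k)-b_t^k(y_t^*), \tag{6}$$
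$$\mathbb E\big[b_t^k(y_t^*(x,\xi_t))\big]\le V_t^*(x)-\Gamma_t(V_{t+1}^k)(x)\le\mathbb E\big[b_t^k(y_t^k(x,\xi_t))\big], \tag{7}$$
where the expectations are over $\xi_t$ only.

Finally, run (2) with the policy $\pi^*$ and the disturbances $W_t$. Let $S_t$ be the support of the state at time $t$, and $q_t$ its continuous density for $t\ge1$. With $Y_t:=y_t^*(S_t\times\Xi_t)$ we have $S_{t+1}=Y_t+\operatorname{supp}g_t$, and Assumption 2 gives $q_{t+1}>0$ on $Y_t+\operatorname{supp}\psi_t$. We can therefore fix small compact neighborhoods $Y_t'$ of $Y_t$ and $S_t'$ of $S_t$ such that
$$K_{t+1}:=Y_t'+\operatorname{supp}\psi_t\subset\{q_{t+1}>0\}\subset S_{t+1},\qquad y_t^*(S_t'\times\Xi_t)\subset\operatorname{int}Y_t' . \tag{8}$$
On $Y_t'$, the function $b_t^k$ depends only on the values of $e_{t+1}^k$ on $K_{t+1}$.

## 4 Convergence analysis

The analysis has two parts. In the first one, Proposition 4 adapts the qualitative results of [2] to our setting, and Proposition 5 shows that averages of the error are almost deterministic. Propositions 6 and 7 carry the first term of the error from one stage to the previous one. In the second part we go repeatedly around the loop between policies and cuts, and gain one term of the expansion at each turn.

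**Proposition 4** *Almost surely, $\pi_t^k\to\pi_t^*$ uniformly on $S_t'\times\Xi_t$ for $0\le t\le T-1$. For $1\le t\le T-1$, $V_t^k\to V_t^*$ uniformly on $S_t$ and $q_t^k\to q_t$ uniformly on $\mathbb R^d$.*

*Proof* By (5) and Dini's theorem, $V_t^k$ converges locally uniformly to a finite convex function $V_t^\sharp\le V_t^*$. So $\pi^k$ converges locally uniformly to the policy $\pi^\sharp$ of $V^\sharp$, and the trajectories of $\pi^k$ converge to those of $\pi^\sharp$ uniformly in the noises. Define $S_t^\sharp,Y_t^\sharp,q_t^\sharp$ from $\pi^\sharp$ as above. Since $g_{t-1}$ is Lipschitz, $q_t^k\to q_t^\sharp$ uniformly. By the conditional Borel–Cantelli lemma, $X_t^k$ visits infinitely often every rational open ball that meets $S_t^\sharp$. As $V_t^k(X_t^k)=G_t^k(X_t^k)$, we obtain $V_t^\sharp=\Gamma_t(V_{t+1}^\sharp)$ on $S_t^\sharp$ for $1\le t\le T-1$.

Suppose that $V_{t+1}^\sharp=V_{t+1}^*$ on $S_{t+1}^\sharp$, which holds for $t=T-1$. Then $P_tV_{t+1}^\sharp=P_tV_{t+1}^*$ on $Y_t^\sharp$. For $x\in S_t^\sharp$, the objective minimized by $\pi_t^\sharp$ lies below $Q_t$ and equals it at $\pi_t^\sharp$. Hence $\pi_t^\sharp=\pi_t^*$ there, and $V_t^\sharp=V_t^*$ on $S_t^\sharp$ if $t\ge1$. This backward induction shows that $\pi^\sharp$ and $\pi^*$ have the same trajectories, so $S_t^\sharp=S_t$ and $q_t^\sharp=q_t$.

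For $x\in S_t'$, (8) now shows that the two objectives coincide near $\pi_t^*(x,\xi)$. A local minimizer of a convex problem is global, so $\pi_t^\sharp=\pi_t^*$ on $S_t'\times\Xi_t$. ∎

**Remark 2** *If policies converge to $\pi^*$ uniformly on the sets $S_t'\times\Xi_t$, then by induction on $t$ their states eventually lie in $S_t'$ for all values of the noises. This holds with either $W$ or $\zeta$. In particular $X_t^k\in S_t'$ for large $k$.*

In the next three propositions $t\in\{1,\dots,T-1\}$ is fixed and omitted, $V:=V_t^*$ and $h:=h_k$.

**Proposition 5** *For each $k$, let the following deterministic objects be given:*

- *numbers $\sigma=\sigma_k>0$ and $r=r_k\to0$, and a set $I_k\subset\{1,\dots,k\}$;*
- *for $j\in I_k$, Borel functions $0\le\bar q_j\le C$ and jointly measurable sets $A_j(x,s)\subset\mathbb B(x,r)$;*
- *a family of at most $Ck^C$ Borel weights with $|w(x,s)|\le C$.*

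*Define*
$$N(w):=\int_K\!\int_0^\sigma w\prod_{j\in I_k}\mathbf 1\{X^j\notin A_j(x,s)\}\,ds\,dx,\qquad \bar N(w):=\int_K\!\int_0^\sigma w\exp\Big(-\sum_{j\in I_k}\int_{A_j(x,s)}\bar q_j\Big)ds\,dx .$$
*Then almost surely, uniformly in $w$,*
$$|N(w)-\bar N(w)|=O\Big(\sigma r^d\Big[\sqrt{k\log k}+kr^d+\sum_{j\in I_k}\|q^j-\bar q_j\|_\infty\Big]\Big). \tag{9}$$
*Whenever $w\ge0$ and $q^j\ge\bar q_j$ on all the sets $A_j(x,s)$, the difference $N(w)-\bar N(w)$ is bounded above by (9) without the sum.*

*Proof* Let $p_j:=\int_{A_j}\bar q_j\le Cr^d$. Replacing $\exp(-\sum p_j)$ by $\prod(1-p_j)$ changes $\bar N$ by $O(\sigma kr^{2d})$. After this replacement, $N-\bar N$ telescopes into the sum over $i\in I_k$ of
$$\int_K\!\int_0^\sigma w\,\Pi_i\,\big(p_i-\mathbf 1\{X^i\in A_i\}\big)\,ds\,dx,\qquad \Pi_i:=\prod_{j\in I_k,\,j<i}\mathbf 1\{X^j\notin A_j\}\prod_{j\in I_k,\,j>i}(1-p_j).$$
For large $k$, $\Pi_i$ takes values in $[0,1]$, and it is $\mathcal F^{i-1}$-measurable. Each term is bounded by $C\sigma r^d$, because $X^i\in A_i(x,s)$ forces $x\in\mathbb B(X^i,r)$. Its conditional mean is $\iint w\,\Pi_i\int_{A_i}(\bar q_i-q^i)$. This mean is bounded by $C\sigma r^d\|q^i-\bar q_i\|_\infty$, and it is nonpositive in the last case of the statement. By Azuma's inequality, the sum of the centered terms exceeds $\lambda\sigma r^d\sqrt{k\log k}$ in absolute value with probability at most $2k^{-c\lambda^2}$. For large $\lambda$, a union bound and the Borel–Cantelli lemma conclude. ∎

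**Proposition 6** *Suppose that almost surely*
$$(V-G^k)/h_k\to\beta\quad\text{uniformly on }S', \tag{10}$$
*where $\beta$ is deterministic and continuous. Then almost surely*
$$\lim_{L\to\infty}\limsup_{k\to\infty}\int_K(e^k/h_k-L)_+\,dx=0 .$$

*Proof* Choose $s_0\in(0,1]$ and $c_0>0$ such that $q\ge2c_0$ on $K+\mathbb B(0,\sqrt{s_0})$. Let $n$ run through the powers of two. Let $\Omega_n$ be the event that $q^j\ge c_0$ on this set for all $j\in(n,2n]$. By Proposition 4, $\Omega_n$ occurs for all large $n$. For $s\le s_0$ define
$$u_n(s):=\big|\{x\in K\mid X^j\notin x+Z(x,s)\text{ for all }j\in(n,2n]\}\big|.$$
Since $e^{-a}\le a^{-2}$, Proposition 3 gives
$$\bar u_n(s):=\int_Ke^{-c_0n|Z(x,s)|}dx\le C(h_n/s)^d. \tag{11}$$
Let $\sigma:=h_nn^{1/(4d)}$ and $r:=\sqrt\sigma$, so that $\sigma r^d\le h_nn^{-3/4}$ and $nr^d=n^{1/8}$. We apply the one-sided part of Proposition 5 with $k=2n$, $A_j=x+Z(x,s)$, $\bar q_j=c_0$ and $w=\mathbf 1\{s\ge Lh_n\}$. For each integer $L\ge1$ it gives
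$$\int_{Lh_n}^\sigma u_n(s)ds\le CL^{1-d}h_n+o(h_n).$$
For larger $s$, successive conditioning gives $\mathbb E[\mathbf 1_{\Omega_n}u_n(s)]\le\bar u_n(s)$. By (11), the mean of $\mathbf 1_{\Omega_n}h_n^{-1}\int_\sigma^{s_0}u_n$ is at most $Cn^{-(d-1)/(4d)}$. This is summable over the powers of two, so $\int_\sigma^{s_0}u_n=o(h_n)$ almost surely.

Let $2n\le k<4n$ and $\varepsilon_n:=\|V-G^n\|_{S'}=O(h_n)$. By (5) and Proposition 2.1, the set $\{x\in K\mid e^k(x)>2\varepsilon_n+s\}$ has measure at most $u_n(s)$. Moreover $e^k\le s_0$ on $K$ for large $k$. Therefore
$$\int_K(e^k-2\varepsilon_n-Lh_n)_+\le\int_{Lh_n}^{s_0}u_n(s)ds\le CL^{1-d}h_n+o(h_n).$$
Since $h_n\le4h_k$ and $d\ge2$, the claim follows. ∎

We can now describe the limit of the error. With $H$ the Alexandrov Hessian of $V$, define for almost every $x\in K$
$$\Lambda(x,s):=q(x)\,\Big|\Big\{(\tau,z)\in(0,1]\times\mathbb R^d\ \Big|\ \tau^{-2/d}\beta(x)+\tfrac12\langle H(x)z,z\rangle\le s\Big\}\Big|,\qquad a(x):=\int_0^\infty e^{-\Lambda(x,s)}ds. \tag{12}$$
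A pair $(\tau,z)$ stands for a cut made at iteration $\tau k$ at the point $x+\sqrt h\,z$. The term $\tau^{-2/d}\beta(x)$ is the error that this cut inherits from the later stages.

**Proposition 7** *Under (10), the function $a$ is integrable on $K$, and almost surely $h_k^{-1}\int_K\varphi\,e^k\to\int_K\varphi\,a$ for every continuous $\varphi$.*

*Proof* It is enough to prove, for a fixed Borel function $\varphi:K\to[0,1]$ and a fixed integer $L$, that almost surely
$$\int_K\varphi\min(e^k/h,L)\,dx\to\int_K\varphi\int_0^Le^{-\Lambda}\,ds\,dx. \tag{13}$$
Indeed, Proposition 6 then allows us to let $L\to\infty$, and a countable dense family of continuous functions gives the statement.

*1. Recent and nearby cuts.* Fix rational numbers $\theta\in(0,1)$ and $R>0$. Let $e_{\theta,R}^k(x)$ be the minimum of $(V-\ell^j)(x)$ over the $j\in(\theta k,k]$ such that $|X^j-x|\le R\sqrt h$, with $\min\emptyset=+\infty$. Let $x$ be a point where $H$ exists. By (10), the convex functions
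$$z\mapsto h^{-1}\big[G^j(x+\sqrt h\,z)+h_j\beta(x)-V(x)-\sqrt h\,\langle\nabla V(x),z\rangle\big]$$
converge to $\frac12\langle H(x)z,z\rangle$, locally uniformly in $z$ and uniformly in $j\in(\theta k,k]$. By Proposition 1.2 their subgradients converge as well. Thus, uniformly over the cuts defining $e^k_{\theta,R}(x)$,
$$(V-\ell^j)(x)=h_j\beta(x)+\tfrac12\langle H(x)(X^j-x),X^j-x\rangle+o(h).$$
By dominated convergence, the term $o(h)$ does not affect the limit of $\int_K\varphi\min(e_{\theta,R}^k/h,L)$. We apply Proposition 5 with $\sigma=Lh$, $r=R\sqrt h$, $\bar q_j=q$ and
$$A_j(x,s)=\{z\in\mathbb B(x,r)\mid h_j\beta(x)+\tfrac12\langle H(x)(z-x),z-x\rangle\le s\}.$$
Since $r^d=R^d/k$ and $q^j\to q$, the bound (9) is $o(h)$. The Riemann sums $\sum_j\int_{A_j(x,hs)}q$ converge to $\Lambda_{\theta,R}(x,s)$, defined like $\Lambda$ with the restrictions $\tau>\theta$ and $|z|\le R$. Hence
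$$\int_K\varphi\min(e_{\theta,R}^k/h,L)\,dx\to\int_K\varphi\int_0^Le^{-\Lambda_{\theta,R}}\,ds\,dx. \tag{14}$$
As $e^k\le e_{\theta,R}^k$, letting $\theta\to0$ and $R\to\infty$ proves the upper bound in (13).

*2. The other cuts.* Where $\det H(x)=0$, we have $\Lambda=0$ for $s<\beta(x)$ and $\Lambda=\infty$ for $s>\beta(x)$. On this set the lower bound in (13) follows from $e^k\ge V-G^k$. By monotone convergence, it remains to treat functions $\varphi$ vanishing outside some $R_n$.

For large $k$ and $j\in(\theta k,k]$ we have $(V-\ell^j)(X^j)\le(1+\|\beta\|_{S'})\theta^{-2/d}h$. By Proposition 2.2 there is a deterministic $R$ such that, if $x\in R_n$ and $(V-\ell^j)(x)\le Lh$, then $|X^j-x|\le R\sqrt h$. There are at most $\theta k+1$ earlier cuts, counting $V^0$. By the same proposition, each of them is within $Lh$ of $V$ on a subset of $R_n$ of measure at most $C/k$, where $C$ does not depend on $\theta$. So $\min(e^k/h,L)=\min(e_{\theta,R}^k/h,L)$ on $K\cap R_n$, outside a set of measure at most $C(\theta+1/k)$. We use (14) and $\Lambda_{\theta,R}\le\Lambda$, and let $\theta\to0$. ∎

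Restoring the index $t$, we define $a_t$ from $\beta_t$, $q_t$ and the Hessian $H_t$ of $V_t^*$ by (12), with the backward recursion
$$\beta_{T-1}:=0,\qquad\beta_t(x):=\mathbb E\big[P_ta_{t+1}(y_t^*(x,\xi_t))\big]\quad(x\in S_t'),\qquad\kappa:=\beta_0(x_0). \tag{15}$$

**Theorem 1** *Under Assumptions 1 and 2, the following statements hold almost surely.*

1. *$k^{2/d}(v^*-v^k)\to\kappa<\infty$. The constant $\kappa$ is positive if and only if $\mathbb P(\det H_t(X_t^*)>0)>0$ for some $t\in\{1,\dots,T-1\}$.*
2. *$J(\pi^k)-v^*=o(k^{-2/d})$.*
3. *If the costs $c_t$ are uniformly strongly convex in $u$, then $J(\pi^k)-v^*=O(k^{-4/d})$.*

*Proof* At $t=T-1$ we have $b_t^k=0$, and (10) holds with $\beta=0$. Suppose that (10) holds at time $t+1$. The functions $\psi_t(\cdot-y)$, $y\in Y_t'$, and their first derivatives form a compact family in $C(K_{t+1})$. So Proposition 7 gives
$$b_t^k/h_k\to P_ta_{t+1}\quad\text{uniformly on }Y_t',\text{ together with the gradients.} \tag{16}$$
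By (7) and Proposition 4, $(V_t^*-\Gamma_t(V_{t+1}^k))/h_k\to\beta_t$ uniformly on $S_t'$. As $h_{k-1}/h_k\to1$, this is (10) at time $t$. At $t=0$ it is the announced limit.

By (12), $a_t(x)>0$ exactly when $\beta_t(x)>0$ or $\det H_t(x)>0$. The criterion for $\kappa>0$ follows from $\mathbb E\beta_t(X_t^*)=\mathbb Ea_{t+1}(X_{t+1}^*)$, valid for $t\le T-2$.

By (16) and Proposition 4, the right-hand side of (6) is $o(h_k)$ uniformly on $S_t'\times\Xi_t$. It is also at most $Ch_k|\pi_t^k-\pi_t^*|$. Under strong convexity the middle term of (6) is at least $c|\pi_t^k-\pi_t^*|^2$, so it is $O(h_k^2)$. Items 2 and 3 follow from (4) and Remark 2. ∎

**Remark 3** *The exponent $4/d$ is attained. Take $T=2$, $f_t=u\in\mathbb R^d$, $c_t=|x|^2+|u|^2$, $\Phi=0$ and $M_t=\mathbb B(0,1)$. Let $\psi_0$ be even, and let $g_0$ be proportional to $e^{x_1}$ near $\operatorname{supp}\psi_0$. Then $\pi_0^*=0$, and $P_0a_1(y)$ is proportional to $e^{-2y_1/d}$ near $0$. The optimality condition $4\pi_0^k=\nabla b_0^k(\pi_0^k)$ and (16) show that the loss $2|\pi_0^k|^2$ has exact order $k^{-4/d}$.*

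### 4.1 Expansion and extrapolation

**Assumption 3** *For each $t$:*

1. *$c_t$ is $C^\infty$ in $(x,u)$, with derivatives continuous in $(x,u,\xi)$ and a positive definite Hessian in $(x,u)$;*
2. *there is $r_0>0$ such that $\mathbb B(\pi_t^*(x,\xi),r_0)\subset M_t(x,\xi)$ for all $\xi\in\Xi_t$ and all $x$ within distance $r_0$ of $S_t$.*

This assumption holds, for instance, for positive definite quadratic problems whose controls are confined to a large enough ball. We adopt it in this subsection, and take $S_t'$ within distance $r_0/2$ of $S_t$.

Since $P_tV_{t+1}^*$ is smooth and convex, $Q_t$ is smooth with a positive definite Hessian. By the implicit function theorem, $V_t^*$ is smooth near $S_t'$. Its Hessian is a mean of Schur complements of positive definite matrices, so it is positive definite. In particular $K_t\subset R_n$ for some $n$, and $\beta_t>0$ on $S_t'$ for $t\le T-2$.

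**Definition 1** *A random sequence is $O(h_k^{\alpha-})$ if almost surely it is $O(h_k^{\alpha-\delta})$ for every $\delta>0$. Property $\mathcal E_t(\alpha)$ holds if there is a deterministic polynomial $\bar b_t(\eta,y)$ in $\eta$, without constant term and with coefficients in $C^\infty(\mathbb R^d)$, such that $b_t^k-\bar b_t(h_k,\cdot)$ and its gradient are $O(h_k^{\alpha-})$ uniformly on $Y_t'$.*

**Proposition 8** *Let $0<\alpha\le1+d/4$.*

1. *Suppose that $\mathcal E_t(\alpha)$ holds. There are deterministic functions $\bar\pi_t(\eta,x,\xi)$ and $\bar G_t(\eta,x)$, equal to $\pi_t^*$ and $V_t^*$ at $\eta=0$, such that*
$$\pi_t^k-\bar\pi_t(h_k,\cdot),\qquad\Gamma_t(V_{t+1}^k)-\bar G_t(h_k,\cdot),\qquad\nabla\Gamma_t(V_{t+1}^k)-\nabla\bar G_t(h_k,\cdot)$$
*are $O(h_k^{\alpha-})$ uniformly on $S_t'\times\Xi_t$. These functions are smooth in $(\eta,x)$ near $\{0\}\times S_t'$, with jointly continuous derivatives. The same estimates hold with $G_t^k$ in place of $\Gamma_t(V_{t+1}^k)$.*
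2. *If $\mathcal E_t(\alpha)$ holds for all $t$, then for $1\le t\le T-1$, uniformly on $\mathbb R^d$,*
$$q_t^k=\bar q_t(h_k,\cdot)+O(h_k^{\alpha-}). \tag{17}$$
*Here $\bar q_t$ is a deterministic polynomial in $\eta$ of degree less than $\alpha$, with smooth compactly supported coefficients, and $\bar q_t(0,\cdot)=q_t$. The density of $X_t$ under $\pi^k$ and the true disturbances has an expansion of the same form.*

*Proof* 1. For small $\eta$, the function $u\mapsto Q_t-\bar b_t(\eta,f_t)$ is uniformly strongly convex near $\pi_t^*(x,\xi)$. By the implicit function theorem and compactness, it has there a unique critical point $\bar\pi_t(\eta,x,\xi)$, with the stated regularity. Let $\bar G_t(\eta,x)$ be the mean of the critical value over $\xi_t$.

For large $k$, $\pi_t^k$ lies in this neighborhood and is a critical point of $Q_t-b_t^k\circ f_t$. The gradients of the two objectives differ by $O(h_k^{\alpha-})$, hence so do their critical points, and also their critical values. The control $\pi_t^k(x,\xi)$ remains feasible at states near $x$. So the convex function $\Gamma_t(V_{t+1}^k)$ has a smooth local majorant that is exact at $x$. It is therefore differentiable at $x$, and its gradient is the mean of $\nabla_x(Q_t-b_t^k\circ f_t)$ at $u=\pi_t^k$. The analogous formula holds for $\bar G_t$, which gives the last estimate. A shift of the index is harmless, since $h_{k-1}-h_k=O(h_k^{1+d/2})$.

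2. Run $\bar\pi(\eta,\cdot)$ with given values of the noises, and let $\bar y(\eta)$ be the resulting value of $f_{t-1}$. For small $\eta$ it is smooth in $\eta$, with derivatives bounded uniformly in the noises. By item 1 and induction on time, the value produced by $\pi^{k-1}$ with the same noises is $\bar y(h_k)+O(h_k^{\alpha-})$. Thus $q_t^k(x)=\mathbb E\,g_{t-1}(x-\bar y(h_k))+O(h_k^{\alpha-})$, and Taylor's formula gives (17). For the true disturbances, replace $g$ by $\psi$. ∎

The next proposition is the central step. An expansion of the sampling density to order $\alpha$ gives an expansion of the error to order $1+\alpha$.

**Proposition 9** *Let $1\le t\le T-1$ and $0<\alpha\le d/4$. If $\mathcal E_t(1+\alpha)$ holds and $q_t^k$ satisfies (17), then $\mathcal E_{t-1}(1+\alpha)$ holds.*

*Proof* We omit the index $t$ and write $h=h_k$. Fix a small $\delta>0$, and let $\sigma:=h^{1-\delta}$ and $r:=h^{1/2-2\delta}$. We call a quantity *negligible* if almost surely it is $O(h^{1+\alpha-C\delta})$, with $C$ depending only on $d$. For example, $\sigma r^d$ is negligible. With $\bar G$ given by Proposition 8 at order $1+\alpha$, define
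$$\Theta(\eta,x):=V(x)-\bar G(\eta,x),\qquad D(\eta,x,z):=\bar G(\eta,x)-\bar G(\eta,z)-\langle\nabla\bar G(\eta,z),x-z\rangle .$$
There are two cases.

- If $t=T-1$, then $G^j=V$. We take $\bar G=V$, so that $\Theta=0$, and we set $I_k:=\{1,\dots,k\}$.
- If $t<T-1$, comparison with (10) gives $\Theta(\eta,x)=\eta\beta(x)+O(\eta^2)$, with $\min_K\beta>0$. We set $I_k:=\{j\le k\mid h_j\le h^{1-2\delta}\}$.

*1. A uniform bound.* Cover $K$ by $O(k)$ balls of radius $k^{-1/d}\log k$ centered in $K$. The densities $q^j$ are eventually bounded below by a deterministic $c_0>0$ near $K$. The probability that this bound holds for all $j\in(k/2,k]$, while one of the balls contains none of the corresponding $X^j$, is at most $Ck\exp(-c\log^dk)$. This is summable in $k$. So Proposition 2.1 and (10) give $\|e^k\|_K=O(h\log^2k)$. In particular $e^k\le\sigma$ on $K$ for large $k$.

*2. Reduction to deterministic functions.* Let $\tilde e(x)$ be the minimum of $\sigma$ and of the numbers
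$$\Theta(h_j,x)+D(h_j,x,X^j),\qquad j\in I_k,\quad|X^j-x|\le r. \tag{18}$$
We claim that $\int_K|e^k-\tilde e|$ is negligible.

If $t<T-1$, let $j_0:=\min I_k$. The cuts with $j<j_0$, and $V^0$, lie below $G^{j_0}$. On $K$ we have $V-G^{j_0}\ge ch^{1-2\delta}>\sigma$, so these cuts play no role. If $t=T-1$, Proposition 2.2 shows that $V^0$ matters only on a set of measure $O(\sigma^{d/2})$, whose contribution is negligible.

For $j\in I_k$ we have $(V-\ell^j)(X^j)=O(h^{1-2\delta})$. By Proposition 2.2, if $x\in K$ and $(V-\ell^j)(x)\le\sigma$, then $|X^j-x|\le r$ for large $k$. Finally, by Proposition 8.1, each number (18) differs from $(V-\ell^j)(x)$ by $O(h_j^{1+\alpha-\delta})$ if $t<T-1$, and is equal to it if $t=T-1$. This proves the claim.

*3. Averaging.* Let $\bar q_j$ be the positive part of $\bar q(h_j,\cdot)$, and define
$$A_j(x,s):=\{z\in\mathbb B(x,r)\mid\Theta(h_j,x)+D(h_j,x,z)\le s\},$$
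$$\Lambda_k(x,s):=\sum_{j\in I_k}\int_{A_j(x,s)}\bar q_j,\qquad\bar e_k(x):=\int_0^\sigma e^{-\Lambda_k(x,s)}ds .$$
We apply Proposition 5 to the weights $\psi_{t-1}(\cdot-y)$ and their first derivatives, with $y$ in a $1/k$-net of $Y_{t-1}'$. Here $N(w)=\int_Kw\tilde e$ and $\bar N(w)=\int_Kw\bar e_k$. We have
$$\sigma r^d=k^{-1}h^{1-(1+2d)\delta},\qquad k^{-1/2}=h^{d/4}\le h^\alpha,\qquad\sum_{j\le k}h_j^{\alpha-\delta}=O(kh^{\alpha-\delta}).$$
So the bound (9) is negligible. Passing from the net to all of $Y_{t-1}'$ costs $O(\sigma/k)$. Hence
$$b_{t-1}^k-P_{t-1}(\bar e_k\mathbf 1_K)\ \text{ and its gradient are negligible, uniformly on }Y_{t-1}'. \tag{19}$$

*4. Expansion of $\bar e_k$.* This step is deterministic, and all estimates are uniform in $x\in K$. By Taylor's formula, $D=\langle A(z-x),z-x\rangle$ for a smooth positive definite matrix $A=A(\eta,x,z)$. The local change of variable $z\mapsto A^{1/2}(z-x)$ gives, for small $\nu\ge0$,
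$$\int_{\{z\text{ near }x\,\mid\,D(\eta,x,z)\le\nu\}}\bar q(\eta,z)\,dz=\nu^{d/2}F(\nu,\eta,x),\qquad F(0,0,x)>0. \tag{20}$$
Here $F$ is the integral over $\omega\in\mathbb B(0,1)$ of a smooth function of $(\sqrt\nu\,\omega,\eta,x)$. It is smooth and even in $\sqrt\nu$, hence smooth in $(\nu,\eta,x)$ by [17]. For $\nu\le\sigma$ and large $k$, the set in (20) lies in $\mathbb B(x,r)$. Near $K$ we have $\bar q_j=\bar q(h_j,\cdot)$ except for finitely many $j$, which contribute $O(r^d)$ to $\Lambda_k$.

Suppose first that $t=T-1$. Then $D$ does not depend on $\eta$, and $F=\sum_{0\le i<\alpha}\eta^iF_i(\nu,x)$. Since $\sum_{j\le k}h_j^i=kh^i/(1-2i/d)+O(1)$ and $kh^{d/2}=1$, we obtain
$$\bar e_k(x)=h\int_0^{\sigma/h}\exp\big(-s^{d/2}\hat F(hs,h,x)\big)ds+O(\sigma r^d), \tag{21}$$
where $\hat F(\nu,\eta,x):=\sum_{0\le i<\alpha}\eta^iF_i(\nu,x)/(1-2i/d)$.

Suppose now that $t<T-1$. The term of index $j$ in $\Lambda_k$ is the right-hand side of (20) at $\eta=h_j$ and $\nu=(s-\Theta(h_j,x))_+$. As a function of a real variable $j\in[j_0,k]$, it vanishes at $j_0$. Its total variation is $O(\sigma^{d/2})$, because $\Theta(\cdot,x)$ is increasing near $0$. So we may replace the sum by an integral, with an error $O(r^d)$. In this integral we take $\nu=\Theta(j^{-2/d},x)$ as the new variable. Since $\beta>0$, $j^{-2/d}$ equals $\nu$ times a smooth positive function of $(\nu,x)$. Therefore $-dj/d\nu$ equals $\nu^{-d/2-1}$ times another such function. Put $\nu_0:=\Theta(h,x)$ and rescale both $s$ and $\nu$ by $\nu_0$. We obtain
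$$\bar e_k(x)=\nu_0+\nu_0\int_1^{\sigma/\nu_0}\exp\Big(-\int_1^s\frac{(s-\nu)^{d/2}}{\nu^{d/2+1}}\,\hat F(\nu_0s,\nu_0\nu,x)\,d\nu\Big)ds+O(\sigma r^d), \tag{22}$$
for a smooth function $\hat F$.

In both cases $\hat F(0,0,x)>0$, the function $\hat F$ does not depend on $\delta$, and its first two arguments are at most $\sigma$. We modify it outside a fixed neighborhood of $(0,0)$ so that it is bounded below by a positive constant, and bounded together with all its derivatives. For $s\ge4$, the quantities following the minus sign in the exponentials of (21) and (22) are then at least $cs^{d/2}$. Their derivatives of any order in $h$, or in $\nu_0$, grow at most polynomially in $s$.

The upper limits of integration are at least $ch^{-\delta}$. Replacing them by $+\infty$ thus costs less than any power of $h$. By differentiation under the integral sign, the resulting expressions are $C^\infty$ functions of $h$ on an interval $[0,\eta_0]$. They vanish at $0$, and their derivatives are bounded uniformly in $x$. Taylor's formula gives
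$$\bar e_k(x)=\sum_{1\le i<1+\alpha}h^i\,a^{(i)}(x)+\text{a negligible term},$$
with bounded Borel coefficients that do not depend on $\delta$. By (19), the polynomial $\bar b_{t-1}(\eta,\cdot):=\sum_i\eta^iP_{t-1}(a^{(i)}\mathbf 1_K)$ has the required property, because $\delta$ is arbitrary. ∎

Let $m:=\lceil d/4\rceil$. We define the weights
$$\lambda_i:=\prod_{\substack{1\le j\le m+1\\ j\ne i}}\frac1{1-(j/i)^{2/d}},\qquad i=1,\dots,m+1 .$$
From the iterations $k,2k,\dots,(m+1)k$ of one run of Algorithm 1, we form
$$\hat v^k:=\sum_{i=1}^{m+1}\lambda_iv^{ik},\qquad\hat\pi_t^k(x,\xi):=\operatorname{proj}_{M_t(x,\xi)}\Big(\sum_{i=1}^{m+1}\lambda_i\pi_t^{ik}(x,\xi)\Big).$$

**Theorem 2** *Let Assumptions 1, 2 and 3 hold. There are deterministic numbers $\kappa_1=\kappa>0,\kappa_2,\dots,\kappa_m$ and deterministic continuous functions $\pi_{t,1},\dots,\pi_{t,m}$ such that almost surely, for every $\delta>0$,*
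$$v^k=v^*-\sum_{l=1}^m\kappa_lk^{-2l/d}+O(k^{-1/2-2/d+\delta}), \tag{23}$$
$$\pi_t^k=\pi_t^*+\sum_{l=1}^m\pi_{t,l}\,k^{-2l/d}+O(k^{-1/2-2/d+\delta})\quad\text{uniformly on }S_t'\times\Xi_t . \tag{24}$$
*For $1\le t\le T-1$, the density of $X_t$ under $\pi^k$ has an expansion of the same form around the density of $X_t^*$, uniformly on $\mathbb R^d$. Moreover,*
$$\hat v^k-v^*=O(k^{-1/2-2/d+\delta}),\qquad J(\hat\pi^k)-v^*=O(k^{-1-4/d+\delta}). \tag{25}$$

*Proof* By (16), $\mathcal E_t(1)$ holds for all $t$, with $\bar b_t=0$. Suppose that $\mathcal E_t(\alpha')$ holds for all $t$, and let $\alpha:=\min(\alpha',d/4)$. Proposition 8.2 gives (17) at order $\alpha$. Property $\mathcal E_{T-1}(1+\alpha)$ holds because $b_{T-1}^k=0$. Applying Proposition 9 for $t=T-1,\dots,1$, we obtain $\mathcal E_t(1+\alpha)$ for all $t$. After finitely many repetitions, $\mathcal E_t(1+d/4)$ holds for all $t$.

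We have $h_k^{m+1}\le h_k^{1+d/4}=k^{-1/2-2/d}$. The three expansions therefore follow from Proposition 8 and Taylor's formula in $\eta$. Theorem 1 identifies $\kappa_1$ and shows that it is positive.

The $\lambda_i$ are the Lagrange interpolation weights at $0$ for the nodes $i^{-2/d}$. So $\sum_i\lambda_i=1$, and $\sum_i\lambda_i\,i^{-2l/d}=0$ for $1\le l\le m$. With (23), this proves the first part of (25). With (24), and because the projection is nonexpansive, it gives $\hat\pi_t^k-\pi_t^*=O(k^{-1/2-2/d+\delta})$ uniformly on $S_t'\times\Xi_t$. By Remark 2, the states of $\hat\pi^k$ eventually stay in the sets $S_t'$. There $Q_t$ is smooth and $\nabla_uQ_t$ vanishes at $\pi_t^*$. Each term of (4) is thus $O(\|\hat\pi_t^k-\pi_t^*\|_{S_t'\times\Xi_t}^2)$, which proves the second part. ∎

**Remark 4** *Under Assumption 3, no choice of $k$ cuts gives a lower bound as accurate as $\hat v^k$. Let $V$ be the maximum of any $k$ affine minorants of $V_1^*$. By Proposition 2.2, the set $\{x\in K_1\mid(V_1^*-V)(x)\le\varepsilon\}$ has measure at most $Ck\varepsilon^{d/2}$ for small $\varepsilon$. The state $X_1^*$ lies in $K_1$ and has a bounded density. Taking for $\varepsilon$ a small multiple of $k^{-2/d}$ and arguing as in (7), we get*
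$$v^*-\Gamma_0(V)(x_0)\ge\mathbb E\big[(V_1^*-V)(X_1^*)\big]\ge ck^{-2/d}.$$

## 5 Conclusion

Under Assumptions 1–3, the number of iterations needed for accuracy $\varepsilon$ depends strongly on what one extracts from the run. The lower bound needs order $\varepsilon^{-d/2}$ iterations, whereas $O(\varepsilon^{-d/4})$ are enough for the current policy. The extrapolated policy needs at most $\varepsilon^{-d/(d+4)-o(1)}$, and the extrapolated value at most $\varepsilon^{-2d/(d+4)-o(1)}$. Under Assumptions 1 and 2 alone, Theorem 1 already gives an error estimate that uses no upper bound. When $\kappa>0$, almost surely
$$v^*-v^{2k}\sim\frac{v^{2k}-v^k}{2^{2/d}-1}.$$

These results are asymptotic, for a fixed problem. We have not controlled the constants in terms of $d$ or $T$, and the weights $\lambda_i$ become large with $d$. It is therefore only from the exponent that the curse of dimensionality is removed. The number $\hat v^k$ is an estimate and need not be a lower bound. We count iterations with exact Bellman operators, as in [2], and not the cost of the integrals. Finally, our proofs do not cover linear costs, absent or degenerate disturbances $\zeta_t$, or simulation with exactly the law of $\zeta_t$.
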